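# Learnability with Partial Labels under Unknown Bag Generation Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Errandonea, Mazuelas, Lozano and Dasgupta (2026) characterized when partial labels learning (PLL) is feasible for a known bag generation process. For unknown processes, they gave a consistent algorithm under one assumption, the label-aligned condition. We determine all assumptions on the conditional law of label and bag under which Bayes consistency is possible. The criterion is a convex separation condition, strictly stronger than identifiability of the Bayes rule, and a nearest-neighbors algorithm is consistent whenever it holds. If the closed convex hull of the admissible bag distributions is a polytope, the criterion reduces to label alignment with the label frequencies replaced by an arbitrary continuous score. We also settle in which sense the label-aligned condition is maximal.

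## 1 Introduction

In partial labels learning (PLL), a training instance comes with a set of candidate labels, called a bag, and its true label stays hidden. The way annotators form these bags is rarely known, and it may change from one instance to the next. A learner must therefore rely on some assumption linking bags to labels. This paper asks which assumptions are enough.

When the bag generation process is known, the answer is algebraic. Left invertibility of its matrix suffices (Cid-Sueiro, 2012; van Rooyen and Williamson, 2018; Feng et al., 2020). Errandonea et al. (2026, Theorem 2.2) showed that this condition is also necessary for the bags to determine the Bayes rule.

When the process is unknown, earlier results treat particular assumptions or particular methods. Sufficient conditions appear in Cour et al. (2011), Liu and Dietterich (2014), Cabannes et al. (2020), Wang et al. (2020) and Wu et al. (2023). Cid-Sueiro (2012) and Cid-Sueiro et al. (2014) study the families of processes for which one loss is proper or calibrated. Bakshi and Maity (2023) obtain impossibility from a failure of identifiability. The closest result to ours is Theorem 3.1 of Errandonea et al. (2026). It proves that their algorithm PL A-$k$NN is Bayes consistent for label-aligned bags, and it asserts that no algorithm is consistent in more general scenarios.

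These results do not decide whether a given assumption admits a consistent algorithm. They also leave open whether identifiability is the only obstacle. We answer both questions, with the following contributions.

- We give a necessary and sufficient condition for an assumption to admit a Bayes consistent algorithm (Theorem 2.3). The bag generation process may be unknown, noisy and instance dependent.
- We present PL C-$k$NN, a nearest-neighbors algorithm that is consistent under a given assumption whenever any algorithm is (Theorem 3.1).
- In the polytope case, we show that learnability is equivalent to alignment with a continuous score (Theorem 2.5).
- We show that the maximality assertion above fails as stated, and we prove a corrected version (Theorem 3.2).
- We learn the whole family of bag generation processes from the experiments of Errandonea et al., on which PL A-$k$NN can be inconsistent. We also exhibit a noiseless family whose bags determine the label distribution but which no algorithm can learn (Section 4).

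## 2 Learnability with partial labels and the score-aligned condition

### 2.1 Preliminaries

Let $\mathcal X\neq\{0\}$ be a finite dimensional normed space, $\mathcal Y=\{1,\dots,c\}$ with $c\ge2$, and $\mathcal S=2^{\mathcal Y}$. Triples $(x,y,s)$ are drawn i.i.d. from a distribution $P$. An algorithm sees $n$ pairs $(x_l,s_l)$ and returns a classifier $h_n$. It may be randomized, and it is jointly Borel measurable in its inputs.

Write $\mathcal R(h)=P(h(x)\ne y)$ for the risk and $\mathcal R^*$ for the Bayes risk. The algorithm is *Bayes consistent* for $P$ if $\mathcal R(h_n)\to\mathcal R^*$ almost surely. It is *weakly consistent* if $\mathbb E\,\mathcal R(h_n)\to\mathcal R^*$.

The simplex $\Delta(\mathcal S)$ carries the supremum norm, and the distance to the empty set is taken to be $1$. The point mass at a bag $s$ is $e_s$, and $\mathcal S_y=\{s:y\in s\}$. For $\pi\in\Delta(\mathcal Y\times\mathcal S)$, let $q(\pi)$ be its bag marginal and $Y^*(\pi)$ its set of most probable labels. We write $\pi_x$ for a Borel version of $P(y,s\mid x)$, and $q_x=q(\pi_x)$.

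**Definition 2.1.** An *assumption* is a nonempty analytic set $\mathcal K\subseteq\Delta(\mathcal Y\times\mathcal S)$. A distribution $P$ *obeys* $\mathcal K$ if $\pi_x\in\mathcal K$ for all $x$. The assumption is *learnable* if a single algorithm is Bayes consistent for every $P$ that obeys it.

Analytic sets are the continuous images of Polish spaces, and they include all Borel sets. Two kinds of assumption will recur.

- The *label-aligned* condition is
$$\mathcal K_{\rm LA}=\{\pi:\ \arg\max_y q(\pi)(\mathcal S_y)=Y^*(\pi)\}.$$
- A Borel family $\mathcal M$ of column-stochastic $|\mathcal S|\times c$ matrices defines the assumption $\mathcal K_{\mathcal M}$. It consists of the laws $\pi(y,s)=Q(y)M_{s,y}$ with $Q\in\Delta(\mathcal Y)$ and $M\in\mathcal M$. Here each instance uses its own unknown process from $\mathcal M$.

To an assumption $\mathcal K$ we attach the sets
$$\Omega=q(\mathcal K),\qquad C=\overline{\operatorname{conv}}\,\Omega,\qquad F_y=\{q(\pi):\pi\in\mathcal K,\ y\notin Y^*(\pi)\}.$$
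Thus $F_y$ contains the bag distributions at which predicting $y$ may be suboptimal. The Bayes rule is *identifiable* if $\bigcap_yF_y=\emptyset$.

### 2.2 Learnability under an arbitrary assumption

Near a typical instance $x$, a learner sees an average of bag distributions. Most of them resemble $q_x$, but a small fraction can be anything that the assumption allows. The next definition asks for identifiability to survive this contamination.

**Definition 2.2.** A *block* is a nonempty compact convex set $A\subseteq C$. For $t\in(0,1]$, put
$$A^t=(1-t)A+tC.$$
A set $H\subseteq C$ is a *cushion* of $F\subseteq C$ if there are countably many blocks $A_j$ (possibly none) and numbers $t_j\in(0,1]$ such that
$$F\subseteq\bigcup_jA_j\qquad\text{and}\qquad\bigcup_jA_j^{t_j}\subseteq H .$$
The assumption is *convexly separated* if $F_1,\dots,F_c$ have cushions $H_1,\dots,H_c$ with $\bigcap_yH_y=\emptyset$.

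**Theorem 2.3 (Learnability).** For any assumption $\mathcal K$ and any atomless probability measure $\mu$ on $\mathcal X$, the following are equivalent.

1. $\mathcal K$ is learnable.
2. Some algorithm is weakly consistent for all $P$ that obey $\mathcal K$ and have instance marginal $\mu$.
3. $\mathcal K$ is convexly separated.

**Proof.** Bounded convergence gives $1\Rightarrow2$. Sufficiency, $3\Rightarrow1$, is Theorem 3.1(a). Necessity, $2\Rightarrow3$, is proved in Appendix A.3. $\square$

The theorem needs no smoothness, margin or compactness hypothesis. It also shows that knowing the marginal, or settling for convergence in expectation, makes no further assumption learnable. To our knowledge, it is the first such characterization for unknown bag generation processes.

Topological criteria for consistency have a long history in estimation and testing (Le Cam and Schwartz, 1960; Dembo and Peres, 1994; Boeken et al., 2026). With one instance and two labels, our problem is a test between $F_1$ and $F_2$, and the criterion of Dembo and Peres is containment in disjoint $F_\sigma$ sets. With an atomless marginal that criterion is too weak, and the convex geometry of $C$ matters. Section 4.3 illustrates both points.

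### 2.3 Score-aligned assumptions

Convex separation often takes a simpler form.

**Definition 2.4.** An assumption is *score-aligned* if some continuous $g:\Delta(\mathcal S)\to\mathbb R^c$ satisfies
$$\arg\max_y g_y(q(\pi))\subseteq Y^*(\pi)\qquad\text{for all }\pi\in\mathcal K .$$

The label-aligned condition is score-aligned, with $g_y(q)=q(\mathcal S_y)$.

**Theorem 2.5 (Score alignment).** Consider the following statements.

- (a) $\mathcal K$ is score-aligned.
- (b) For every ordering $y_1,\dots,y_c$ of the labels,
$$F_{y_1}\cap\overline{F_{y_2}\cap\overline{\cdots\cap\overline{F_{y_c}}}}=\emptyset .$$
- (c) $\mathcal K$ is learnable.

Then (a) $\Rightarrow$ (b) $\Rightarrow$ (c). All three are equivalent if $C$ is a polytope, or if every $F_y$ lies in the relative interior of $C$.

**Proof.** See Appendix A.4. $\square$

Cour et al. (2011) suggested that label alignment is necessary for learning, and Errandonea et al. (2026) observed that it is not. Theorem 2.5 shows that, in the polytope case, the suggestion becomes true once any continuous score is allowed. This case includes every finite family $\mathcal M$, and every assumption that puts no restriction on the bag distribution.

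Call a family $\mathcal M$ *jointly reconstructible* if $MQ=M'Q'$, with $M,M'\in\mathcal M$ and $Q,Q'\in\Delta(\mathcal Y)$, implies $\arg\max Q=\arg\max Q'$. For one matrix, this is the reconstructibility of Errandonea et al.

**Corollary 2.6.** Suppose that the Bayes rule is identifiable and that each $\Omega\setminus F_y$ is closed in $\Omega$. Then $\mathcal K$ is score-aligned. In particular, $\mathcal K_{\mathcal M}$ is learnable for every compact, jointly reconstructible family $\mathcal M$. For a single matrix, $\mathcal K_{\{M\}}$ is learnable if and only if the columns of $M$ are linearly independent.

**Proof.** See Appendix A.4. $\square$

The linear independence criterion is thus the one-matrix case of our characterization. Section 4.2 shows that compactness cannot be dropped.

## 3 The PL C-$k$NN algorithm

Let $\mathcal K$ be convexly separated. Fix blocks $A_{y,j}$ and numbers $t_{y,j}$ that witness the cushion $H_y$, and put $N_{y,j}=A_{y,j}^{t_{y,j}}$. Finite lists are padded with empty sets.

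Like PL A-$k$NN, our algorithm discards labels one test at a time. Its tests use the whole empirical distribution of the neighboring bags, and they run through the pieces of the cushions. The letter C stands for cushion.

**Algorithm 1: PL C-$k$NN**

**Inputs:** instance $x$, training pairs $(x_l,s_l)_{l=1}^n$, sets $N_{y,j}$, number of neighbors $k_n$, tolerance $\tau_n$.
**Output:** label $h_n(x)$.

1. Let $B_n(x)$ be the smallest closed ball centered at $x$ that contains at least $k_n$ training instances.
2. Let $\hat q_n(x)$ be the empirical distribution of the bags in $B_n(x)$. Set $\hat s=\mathcal Y$.
3. For $j=1,\dots,n$:
   - set $E=\{y\in\hat s:\operatorname{dist}(\hat q_n(x),N_{y,j})\le\tau_n\}$;
   - if $E=\hat s$, leave the loop, and otherwise replace $\hat s$ by $\hat s\setminus E$.
4. Return the smallest label in $\hat s$.

### 3.1 Consistency of PL C-$k$NN

We require $1\le k_n\le n$, $\tau_n>0$ and
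$$k_n/n\to0,\qquad\tau_n\to0,\qquad k_n\tau_n^2/\log n\to\infty. \tag{1}$$
One choice is $k_n=\lceil\sqrt n\rceil$ and $\tau_n=n^{-1/5}$.

**Theorem 3.1 (Consistency).** Assume (1).

- (a) If $\mathcal K$ is convexly separated, PL C-$k$NN is Bayes consistent for every $P$ that obeys $\mathcal K$.
- (b) Let $g(x,q)\in\mathbb R^c$ be Borel in $x$ and continuous in $q$. The rule that returns the smallest maximizer of $g_y(x,\hat q_n(x))$ is Bayes consistent for every $P$ such that $\arg\max_yg_y(x,q_x)\subseteq Y^*(\pi_x)$ for all $x$.

**Proof.** See Appendix A.2. $\square$

By Theorem 2.3, part (a) covers every assumption that any algorithm can learn. Part (b) is the usual plug-in argument, and it gives a simpler rule for score-aligned assumptions. It also handles a known process $M(x)$ with independent columns, through the score $g(x,q)=(M(x)^\top M(x))^{-1}M(x)^\top q$.

### 3.2 Maximality of the label-aligned condition

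Errandonea et al. (2026, Theorem 3.1) state that no algorithm is consistent on a strictly larger set of distributions than PL A-$k$NN. Their argument treats the most frequent label as unique. Ties change the conclusion. Define
$$\mathcal K_{\rm LA}^+=\{\pi:\ \arg\max_yq(\pi)(\mathcal S_y)\subseteq Y^*(\pi)\}.$$

**Theorem 3.2 (Maximality).**

- (a) Suppose an algorithm is Bayes consistent for all label-aligned distributions. Then another algorithm is Bayes consistent for every distribution for which the first one is, and for at least one more.
- (b) The assumption $\mathcal K^+_{\rm LA}$ is learnable, and it contains every learnable assumption that contains $\mathcal K_{\rm LA}$.

**Proof.** See Appendix A.5. $\square$

By part (a), neither PL A-$k$NN nor any replacement for it is maximal among sets of distributions. Part (b) restores maximality among assumptions. The set $\mathcal K^+_{\rm LA}$ is the relaxed condition of Errandonea et al. with zero slack, and part (b) shows that it cannot be enlarged.

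## 4 Examples

### 4.1 Ambiguity that depends on the label

Consider the following family of processes. With probability $\nu\in[0,1)$, the true label is replaced by a uniformly random one. The resulting label $i$ enters the bag, and every other label is added independently with probability $\alpha_i\in[0,1)$. The parameters $\nu,\alpha_1,\dots,\alpha_c$ are unknown and may depend on $x$. Errandonea et al. (2026, Section 4.1) generate their synthetic bags by a scheme of this form, with $\alpha_i\le0.8$.

**Proposition 4.1.** This family is learnable if and only if $c\ge3$. For each $\varepsilon\in(0,1/2)$, some distribution from the family gives limiting excess risk $1-2\varepsilon$ to every algorithm that is Bayes consistent for all label-aligned distributions.

**Proof.** Let $c\ge3$. The vector $\tilde Q=(1-\nu)Q+\nu/c$ has the same maximizers as the label distribution $Q$. Put
$$a_y=\tilde Q(y)(1-\alpha_y),\qquad b_y=\tilde Q(y)(1-\alpha_y)^2 .$$
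Let $u_i$ be the probability that the bag omits $i$. For $i\ne j$, let $u_{ij}$ be the probability that it omits both $i$ and $j$. Then $u_i=\sum_{y\ne i}a_y$ and $u_{ij}=\sum_{y\notin\{i,j\}}b_y$, so
$$a_y=\frac{\sum_iu_i}{c-1}-u_y,\qquad b_y=\frac{\sum_{i<j}u_{ij}}{\binom{c-1}{2}}-\frac{\sum_{j\neq y}u_{yj}}{c-2}.$$
Thus $a_y$ and $b_y$ are linear functions of the bag distribution. They determine $\tilde Q$, because $\tilde Q(y)=a_y^2/b_y$ if $b_y>0$ and $\tilde Q(y)=0$ otherwise.

The map $q\mapsto\tilde Q$ is continuous on $\Omega$. Indeed, if $q_m\to q$ in $\Omega$, then the coordinates with $b_y(q)>0$ converge. Their limits sum to one, so the other coordinates tend to zero. Hence the sets $\Omega\setminus F_y=\{q\in\Omega:y\in\arg\max\tilde Q\}$ are closed in $\Omega$ and cover it. Corollary 2.6 applies.

For $c=2$, take $\nu=0$. The choices
$$Q=(2/3,1/3),\ \alpha=(1/2,0)\qquad\text{and}\qquad Q=(1/3,2/3),\ \alpha=(0,1/2)$$
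both give the uniform law on the three nonempty bags. The Bayes rule is therefore not identifiable.

For the last claim, take $\nu=0$, $Q=(1-\varepsilon,\varepsilon,0,\dots,0)$, $\alpha_1=1-\varepsilon$ and $\alpha_2=0$ at every instance. Label $1$ has frequency $1-\varepsilon$, label $2$ has frequency $1-\varepsilon+\varepsilon^2$, and the others have frequency $(1-\varepsilon)^2$. The same bags with the constant label $2$ form a label-aligned distribution. So the algorithm predicts $2$ in the limit, and its excess risk tends to $1-2\varepsilon$. $\square$

With $\varepsilon=0.2$, the parameters stay within $\alpha_i\le0.8$ and the excess risk of PL A-$k$NN tends to $0.6$. On this range of parameters, a consistent rule comes from Theorem 3.1(b) with the score
$$g_y=\frac{a_y^2}{\max\{b_y,\,0.2\,a_y\}}\ \text{ if }a_y>0,\qquad g_y=0\ \text{ otherwise}.$$
This score equals $\tilde Q(y)$ on the model. It is continuous because $0\le g_y\le5\max\{a_y,0\}$.

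### 4.2 Reconstructibility without learnability

Let $c=3$ and $\mathcal M=\{M_\gamma:0\le\gamma\le1\}$, with bags generated as follows.

| | label 1 | label 2 | label 3 |
|---|---|---|---|
| $M_0$ | $\{1,2\}$ | $\{2\}$ | $\{3\}$ |
| $M_\gamma$, $\gamma>0$ | $\{1\}$ | $\{2,3\}$ with probability $\gamma$, otherwise $\{1,2\}$ | $\{3\}$ |

Every bag contains the true label.

**Proposition 4.2.** In this family the bag distribution determines the label distribution. Nevertheless, $\mathcal K_{\mathcal M}$ is not learnable.

**Proof.** Only the bag $\{1,2\}$ has an ambiguous origin. Its mass belongs to label $2$ if $q(\{2,3\})>0$, and to label $1$ otherwise. This recovers $Q$ from $q$.

The set $C$ is the simplex on the five bags in the table, so learnability would provide a continuous aligned score. Its only maximizer would be $1$ at $e_{\{1,2\}}$, and $2$ at $(1-\gamma)e_{\{1,2\}}+\gamma e_{\{2,3\}}$ for every $\gamma>0$. This contradicts continuity. $\square$

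### 4.3 Learnability without a score

Let $c=2$, with deterministic labels. At each instance, annotators independently name label $1$ with an unknown probability $\theta(x)$, and label $2$ otherwise. The bag is the set of their answers. Assume only that the true label is $1$ when $\theta(x)\ge1/2$, and $2$ when $\theta(x)<1/2$.

**Proposition 4.3.** With one annotator this assumption is not learnable. With two annotators it is learnable but not score-aligned.

**Proof.** In both cases, an aligned score needs $g_2>g_1$ for $\theta<1/2$ and $g_1>g_2$ at $\theta=1/2$. It cannot be continuous. With one annotator $C$ is a segment, so Theorem 2.5 rules out learning.

With two annotators, the bags $\{1\},\{1,2\},\{2\}$ have probabilities $\theta^2,\ 2\theta(1-\theta),\ (1-\theta)^2$. These points form an arc of a parabola, so each of them is an extreme point of $C$.

Let $A=\operatorname{conv}F_2$, which is compact, and let $H_2=A^{1/2}$. An extreme point of $C$ that lies in $H_2$ must lie in $A$, and hence in $F_2$. So the relatively open set $H_1=C\setminus H_2$ contains $F_1$. It is a cushion of $F_1$ by Lemma A.1, and Theorem 2.3 applies. $\square$

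In both cases $F_1$ and $F_2$ are disjoint $F_\sigma$ sets, and the two configurations are homeomorphic. No criterion that depends only on the topology of $(\Omega,F_1,F_2)$ can therefore characterize learnability.

## 5 Conclusion

An assumption on partial labels admits a Bayes consistent algorithm exactly when it is convexly separated, and nearest neighbors then suffice. In the polytope case this means alignment with a continuous score. The linear independence criterion and the learnability of label-aligned bags are special cases.

### Limitations

Our guarantees are asymptotic. PL C-$k$NN takes the cushions as input, and we give no efficient way to compute them in general. The bag generation process may vary arbitrarily with $x$, but the set $\mathcal K$ that constrains it is the same at all instances. For prior knowledge that itself varies with $x$, we give only the sufficient condition in Theorem 3.1(b).

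## Appendix A. Theorems, lemmas, and proofs

### A.1 Tools and basic properties

Besides textbook facts such as Baire's theorem, we use three published results.

**(T1) Differentiation** (Federer, 1969, Sections 2.8–2.9). Fix a Borel probability measure on a finite dimensional normed space and a bounded Borel function. For almost every $x$, the average of the function over the closed ball $B(x,r)$ tends to its value at $x$ as $r\to0$.

**(T2) Conditional frequencies** (Balsubramani et al., 2019, Theorem 8). There is an absolute constant $c_0$ with the following property. Let $\mathcal A,\mathcal B$ be families of events with VC dimension at most $d_0$. With probability at least $1-\delta$ over $n$ i.i.d. samples, all $A\in\mathcal A$ and $B\in\mathcal B$ satisfy
$$|P(A\mid B)-P_n(A\mid B)|\le\sqrt{\frac{c_0\,(d_0\log(8n)+\log(4/\delta))}{\#_n(B)}}.$$
Here $P_n$ is the empirical measure and $\#_n(B)$ counts the samples in $B$.

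**(T3) Isomorphism** (Kechris, 1995, Theorem 17.41). For every atomless Borel probability measure on a standard Borel space, there is a Borel isomorphism onto $[0,1]$ that carries it to Lebesgue measure.

For a block $A$, each $A^t$ is a block. Moreover $A\subseteq A^t\subseteq A^{t'}$ for $t\le t'$, because
$$(1-t)a+tb=(1-t')a+t'\big[(1-t/t')a+(t/t')b\big].$$

**Lemma A.1.**

1. A relatively open subset of $C$ is a cushion of each of its subsets.
2. If $H,H'$ are cushions of $F,F'$, then $H\cap H'$ is a cushion of $F\cap F'$.
3. If $H_i$ is a cushion of $G_i$ for countably many $i$, then $\bigcup_iH_i$ is a cushion of $\bigcup_iG_i$.

**Proof.** For 1, cover the open set by countably many closed balls of $C$, of radii $r\le1$, whose doubles lie in the set. Since $C$ has diameter at most $1$, we may take $t=r$ for each ball. For 2, use the nonempty blocks $A_j\cap A'_l$ with parameters $\min\{t_j,t'_l\}$. For 3, merge the lists. $\square$

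### A.2 Proof of Theorem 3.1

We begin with a lemma on local averages.

**Lemma A.2.** Assume (1), and let $P$ obey $\mathcal K$. Fix countably many blocks $A_j$ and numbers $t_j\in(0,1]$. Almost surely, the following hold for almost every $x$:

1. $\hat q_n(x)\to q_x$;
2. for each $j$ with $q_x\in A_j$, we have $\operatorname{dist}(\hat q_n(x),A_j^{t_j})\le\tau_n$ for all large $n$.

**Proof.** Fix a point $x$ in the support of the marginal at which (T1) holds for $x'\mapsto q_{x'}$ and for all the indicators $\mathbb I\{q_{x'}\in A_j\}$. Almost every $x$ qualifies. Since $k_n/n\to0$, the radius of $B_n(x)$ tends to zero almost surely. Almost surely these balls also have positive mass.

Let $\bar q_n$ be the average of $q_{x'}$ over $B_n(x)$. Apply (T2), with $\delta=n^{-2}$, to the balls centered at $x$ and to the events that the bag equals a given $s$. The first family is nested and the second is disjoint, so $d_0=1$. By (1) and the Borel–Cantelli lemma, almost surely $\|\hat q_n(x)-\bar q_n\|\le\tau_n$ for all large $n$. Since $\bar q_n\to q_x$, this gives 1.

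Suppose $q_x\in A_j$. Let $\theta_n$ be the fraction of the mass of $B_n(x)$ on which $q_{x'}\notin A_j$. Then $\theta_n\to0$. Both $A_j$ and $C$ are closed and convex, so for large $n$
$$\bar q_n\in(1-\theta_n)A_j+\theta_nC\subseteq A_j^{t_j}.$$
This gives 2. Fubini's theorem exchanges the quantifiers over $x$ and the sample. $\square$

**Proof of Theorem 3.1.** In both parts we show that, almost surely, almost every $x$ has $h_n(x)\in Y^*(\pi_x)$ for all large $n$. Dominated convergence then gives $\mathcal R(h_n)\to\mathcal R^*$.

(a) Take a sample sequence and a point $x$ for which Lemma A.2 holds with the blocks $A_{y,j}$. Every $y\notin Y^*(\pi_x)$ has $q_x\in F_y$. So there is $j_0$ such that each of these labels has $q_x\in A_{y,j}$ for some $j\le j_0$.

The cushions have empty intersection, so $q_x\notin H_{y^\circ}$ for some label $y^\circ$. Then $q_x$ is at positive distance from $N_{y^\circ,1},\dots,N_{y^\circ,j_0}$. For large $n$, the label $y^\circ$ therefore stays outside $E$ in the first $j_0$ rounds, and the loop does not stop in those rounds. By Lemma A.2(2), those rounds remove every label outside $Y^*(\pi_x)$. The set $\hat s$ never becomes empty, so the output is optimal.

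(b) Lemma A.2(1) holds for every $P$, since we may take $\mathcal K=\Delta(\mathcal Y\times\mathcal S)$. By continuity, for large $n$ every maximizer of $g(x,\hat q_n(x))$ is a maximizer of $g(x,q_x)$. $\square$

### A.3 Proof of necessity in Theorem 2.3

The proof forces a consistent algorithm to give up one label after another until none is left. It borrows three classical devices:

- the removal of small open sets, as in Solecki's (1994) covering theorem;
- weak approximation by rapid oscillation (Young, 1969);
- a Baire category argument, in the spirit of the locking sequences of Blum and Blum (1975) and of impossibility proofs in testing (see Yao and Zhou, 2026, for a recent one).

Let $N$ be a block and $T\subseteq\mathcal Y$. We say that $(N,T)$ *splits* if $T\ne\emptyset$ and the sets $F_y\cap N$, $y\in T$, have cushions with empty intersection. Thus $\mathcal K$ is convexly separated exactly when $(C,\mathcal Y)$ splits.

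A subset of $C$ is *$T$-small* if it is covered by countably many blocks $A$, each having some $t$ for which $(A^t,T)$ splits. Subsets and countable unions of $T$-small sets are $T$-small. Only the empty set is $\emptyset$-small.

**Lemma A.3.** Let $T\ne\emptyset$. If $F_y\cap N$ is $(T\setminus\{y\})$-small for every $y\in T$, then $(N,T)$ splits.

**Proof.** List the covering blocks for all $y\in T$ as one sequence $A_1,A_2,\dots$, which may be finite or empty. Let $y_i$ be the label for which $A_i$ was chosen. Let $N_i=A_i^{t_i}$ be such that $(N_i,T\setminus\{y_i\})$ splits.

Choose cushions $H^i_y$ of $F_y\cap N_i$, for $y\in T\setminus\{y_i\}$, with empty intersection. Put $H^i_{y_i}=C$. For $y\in T$, define
$$H_y=\bigcup_j\Big(N_j\cap\bigcap_{i\le j}\big(H_y^i\cup(C\setminus N_i)\big)\Big).$$

By Lemma A.1, each set $H_y^i\cup(C\setminus N_i)$ is a cushion of $F_y$. The $j$th term of the union is then a cushion of $A_j\cap F_y$. Hence $H_y$ is a cushion of $F_y\cap N$.

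Suppose $q\in\bigcap_{y\in T}H_y$. Then $q$ lies in some $N_j$, and we let $i$ be the first such index. The definition of $H_y$ gives $q\in H^i_y$ for every $y\in T$. This contradicts the choice of these cushions. $\square$

**Lemma A.4.** Suppose that $T\neq\emptyset$ and $(N,T)$ does not split. Then there are a label $y\in T$, a nonempty Polish space $Z$ and a continuous map $\psi:Z\to\mathcal K$ such that:

1. $q(\psi(z))\in N$ and $y\notin Y^*(\psi(z))$ for all $z\in Z$;
2. for every nonempty open $V\subseteq Z$ and every $t\in(0,1]$, the pair $\big((\overline{\operatorname{conv}}\,q(\psi(V)))^t,\ T\setminus\{y\}\big)$ does not split.

**Proof.** By Lemma A.3, there is $y\in T$ such that $F_y\cap N$ is not $(T\setminus\{y\})$-small. Below, "small" refers to $T\setminus\{y\}$.

The set $\{\pi\in\mathcal K:q(\pi)\in N,\ y\notin Y^*(\pi)\}$ is nonempty and analytic. Write it as $\psi(Z_0)$, with $Z_0$ Polish and $\psi$ continuous. Let $U$ be the union of all open subsets of $Z_0$ whose image under $q\circ\psi$ is small. By second countability, the image of $U$ is small. The image of $Z_0$ is $F_y\cap N$, which is not small. So $Z=Z_0\setminus U$ is a nonempty closed subset of $Z_0$, and it satisfies 1.

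Let $V=V_0\cap Z$ be nonempty, with $V_0$ open in $Z_0$. If the pair in 2 split, the image of $V$ would be small. So would the image of $V_0\subseteq V\cup U$. This forces $V_0\subseteq U$, contradicting $V\neq\emptyset$. $\square$

By (T3), we now identify $(\mathcal X,\mu)$ with $[0,1]$ under Lebesgue measure. Let $\mathcal F$ be the set of Borel maps $f:[0,1]\to C$, modulo null sets, with the weak topology of $L^2$. This set is bounded, closed and convex in a separable Hilbert space, so it is compact and metrizable.

Fix an algorithm. Let $p^f_{n,y}(x)$ be the probability that it predicts $y$ at $x$ after training on $n$ pairs with marginal $\mu$ and conditional bag distribution $f$.

**Lemma A.5.** Let $B\subseteq[0,1]$ be a Borel set.

1. The map $f\mapsto\int_Bp^f_{n,y}\,d\mu$ is continuous on $\mathcal F$.
2. Suppose that the algorithm is weakly consistent for a distribution with marginal $\mu$ and $q_x=f(x)$. If $y\notin Y^*(\pi_x)$ for all $x\in B$, then $\int_Bp^f_{n,y}\,d\mu\to0$.
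3. Let $W_0$ be a finite set and $u:[0,1]\to\Delta(W_0)$ a simple Borel map. There are Borel maps $\zeta_\ell:[0,1]\to W_0$ such that $\mathbb I\{\zeta_\ell=w\}\to u_w$ weakly for every $w\in W_0$.

**Proof.** For 1, let $\phi_{n,y}\in[0,1]$ be the probability of predicting $y$ given the sample and the query. Then
$$p^f_{n,y}(x)=\sum_{s_1,\dots,s_n}\int\phi_{n,y}(x_1,s_1,\dots,x_n,s_n;x)\prod_{l=1}^nf_{s_l}(x_l)\,d\mu^n .$$
Along a convergent sequence in $\mathcal F$, the products converge weakly in $L^2(\mu^n)$. Indeed, they are bounded and they converge against product functions, whose span is dense. So $p^f_{n,y}(x)$ converges for each $x$, and dominated convergence gives 1.

For 2, put $\rho_y(x)=\max_iP(i\mid x)-P(y\mid x)$. Then
$$\mathbb E\,\mathcal R(h_n)-\mathcal R^*=\sum_y\int\rho_y\,p^f_{n,y}\,d\mu. \tag{2}$$
For every $\kappa>0$, weak consistency gives $\limsup_n\int_Bp^f_{n,y}\,d\mu\le\mu(B\cap\{\rho_y<\kappa\})$. Since $\rho_y>0$ on $B$, the right side tends to zero with $\kappa$.

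For 3, divide $[0,1)$ into consecutive intervals of lengths $u_w(x)$. Let $\zeta_\ell(x)$ be the index of the interval that contains the fractional part of $\ell x$. On each level set of $u$, the indicator $\mathbb I\{\zeta_\ell=w\}$ is a fixed bounded periodic function of $\ell x$. Such functions converge weakly to their mean, which here is $u_w$. $\square$

**Proof of $2\Rightarrow3$.** Suppose that the algorithm satisfies statement 2 of the theorem but $(C,\mathcal Y)$ does not split. Put $\delta=1/(3c)$.

A *stage $m$ configuration* is a finite Borel partition of $[0,1]$ into cells $B_i$, each carrying a block $N_i$ and declared *active* or *frozen*, such that:

- **(I)** Each active cell carries a set $T_i$ of $c-m$ labels for which $(N_i,T_i)$ does not split.
- **(II)** Each frozen cell has $N_i=\{q(\pi_i)\}$ for some $\pi_i\in\mathcal K$. The frozen cells have total measure at most $m\delta$.
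- **(III)** There are $\varepsilon>0$ and $n_0$ such that
$$\sum_{i\text{ active}}\ \sum_{y\notin T_i}\int_{B_i}p^f_{n,y}\,d\mu\le m\delta \tag{3}$$
for all $n\ge n_0$ and all $f\in\mathcal F$ with $\sum_i\mu\{x\in B_i:f(x)\notin N_i\}<\varepsilon$.

A single active cell carrying $(C,\mathcal Y)$ is a stage $0$ configuration.

There is no stage $c$ configuration. In one, every $T_i$ would be empty. Choosing $f$ equal to a point of $N_i$ on each cell, (3) would bound the total measure of the active cells by $c\delta$. Together with (II), this gives $1\le2c\delta=2/3$.

It therefore suffices to pass from stage $m<c$ to stage $m+1$.

*Step 1: a complete space of admissible distributions.* For each active cell, Lemma A.4 gives $y_i\in T_i$, a space $Z_i$ and a map $\psi_i$. For each frozen cell, let $Z_i$ be a single point, which $\psi_i$ sends to $\pi_i$. Choose a countable set $D\subseteq\mathcal K$ such that $q(D)$ is dense in $\Omega$.

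Let $W$ be the disjoint union of $D$ and the spaces $Z_i$. Give each $Z_i$ a complete compatible metric $d\le1$, and put $d=1$ on all other pairs of distinct points. Then $W$ is complete and separable. The maps $\psi_i$ and the inclusion of $D$ define a continuous map $\psi:W\to\mathcal K$.

Let $L$ be the space of Borel maps $\zeta:[0,1]\to W$, modulo null sets, with the metric
$$\bar d(\zeta,\zeta')=\int d(\zeta(x),\zeta'(x))\,d\mu .$$
This is the metric of convergence in measure. It is complete, and the simple maps are dense.

Each $\zeta\in L$ defines a distribution that obeys $\mathcal K$, through $\pi_x=\psi(\zeta(x))$. Its conditional bag distribution is $f_\zeta=q\circ\psi\circ\zeta$. Since $q\circ\psi$ is bounded and continuous, the map $\zeta\mapsto f_\zeta$ is continuous from $L$ to $\mathcal F$.

*Step 2: excluding one more label.* Put
$$E_\zeta=\bigcup_i\{x\in B_i:\zeta(x)\notin Z_i\},\qquad O=\{\zeta\in L:\mu(E_\zeta)<\min(\varepsilon,\delta)\}.$$
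The set $O$ is nonempty. It is open because $|\mu(E_\zeta)-\mu(E_{\zeta'})|\le\bar d(\zeta,\zeta')$. Define
$$J_n(f)=\sum_{i\text{ active}}\int_{B_i}p^f_{n,y_i}\,d\mu .$$

Let $\zeta\in O$. On $B_i\setminus E_\zeta$ we have $f_\zeta\in N_i$, so (3) applies to $f_\zeta$. If the cell is active, the label $y_i$ is also suboptimal on $B_i\setminus E_\zeta$. Lemma A.5(2) then gives
$$\limsup_nJ_n(f_\zeta)\le\mu(E_\zeta)<\delta .$$

Thus $O$ is the union, over $n_1\ge n_0$, of the sets $\{\zeta\in O:J_n(f_\zeta)\le\delta\text{ for all }n\ge n_1\}$. These are relatively closed by Lemma A.5(1). By Baire's theorem, one of them contains a ball $\{\zeta\in L:\bar d(\zeta,\zeta_0)<r\}$. We may take $\zeta_0$ simple and $0<r\le1$.

Let $\mathcal G$ be the closure in $\mathcal F$ of the set of maps $f_\zeta$ with $\zeta$ in this ball. Add the bound on $J_n$ to (3), and pass to the closure using Lemma A.5(1). This gives
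$$\sum_{i\text{ active}}\ \sum_{y\notin T_i\setminus\{y_i\}}\int_{B_i}p^f_{n,y}\,d\mu\le(m+1)\delta\qquad\text{for all }f\in\mathcal G,\ n\ge n_1. \tag{4}$$

*Step 3: the new cells.* Put $t=r/4$. The new cells are the nonempty sets $B'=B_i\cap\{\zeta_0=z\}$.

If $B_i$ is active and $z\in Z_i$, let $V_z=\{w\in Z_i:d(w,z)<t\}$ and declare $B'$ active, with
$$N'=\big(\overline{\operatorname{conv}}\,q(\psi(V_z))\big)^t,\qquad T'=T_i\setminus\{y_i\}.$$
Otherwise declare $B'$ frozen, with $N'=\{q(\psi(z))\}$.

Property (I) follows from Lemma A.4(2). The frozen measure grows by at most $\mu(E_{\zeta_0})<\delta$, which gives (II).

*Step 4: property (III).* Let $f\in\mathcal F$ take values in the block of each new cell, except on a set $G$ with $\mu(G)<t$. We show that $f\in\mathcal G$. Since the new active cells lie inside the old ones, (4) then gives (III) with the constants $t$ and $n_1$.

For a finitely supported probability $\lambda$ on $W$, call $\sum_w\lambda_w\,q(\psi(w))$ its *mean*, and $\sum_w\lambda_w\,d(w,z)$ its *cost at $z$*. Every cost is at most $1$. The means of the probabilities supported on $D$ are dense in $C$.

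Consider a new cell on which $\zeta_0=z$. Every point of its block $N'$ is a limit of means of probabilities that cost at most $2t$ at $z$. For a frozen cell, use the point mass at $z$. For an active cell, use probabilities that give weight $1-t$ to $V_z$ and weight $t$ to $D$.

By compactness of $C$ and of the blocks, finitely many of these probabilities suffice for any prescribed accuracy. Hence $f$ is a uniform limit of maps
$$f'(x)=\sum_{w\in W_0}u_w(x)\,q(\psi(w)),$$
where $W_0\subseteq W$ is finite, $u:[0,1]\to\Delta(W_0)$ is simple, and
$$\int\sum_{w\in W_0}u_w(x)\,d(w,\zeta_0(x))\,d\mu\le2t+\mu(G)<r. \tag{5}$$

Apply Lemma A.5(3) to $u$. The resulting maps satisfy $f_{\zeta_\ell}\to f'$ weakly, and $\bar d(\zeta_\ell,\zeta_0)$ converges to the left side of (5). So $\zeta_\ell$ eventually lies in the ball, and $f'\in\mathcal G$. Since $\mathcal G$ is closed, $f\in\mathcal G$.

This completes the passage to stage $m+1$, and the proof. $\square$

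### A.4 Proofs of Theorem 2.5 and Corollary 2.6

Both proofs use the following observation.

**Lemma A.6.** Suppose that closed sets $G_1,\dots,G_c\subseteq\Delta(\mathcal S)$ cover $\Omega$ and that $G_y\cap F_y=\emptyset$ for every $y$. Then $\mathcal K$ is score-aligned, with $g_y(q)=-\operatorname{dist}(q,G_y)$.

**Proof.** Let $q=q(\pi)$ with $\pi\in\mathcal K$. The largest score at $q$ is $0$. A maximizer $y$ therefore has $q\in G_y$, so $q\notin F_y$ and $y\in Y^*(\pi)$. $\square$

**Proof of Theorem 2.5.** For sequences of labels, define $\Gamma_{()}=C$ and
$$\Gamma_{(y_1,\dots,y_m)}=F_{y_1}\cap\overline{\Gamma_{(y_2,\dots,y_m)}} .$$
Statement (b) says that $\Gamma_\sigma=\emptyset$ for every ordering $\sigma$ of $\mathcal Y$.

(a) $\Rightarrow$ (b). The open sets $U_y=\{q:g_y(q)<\max_ig_i(q)\}$ contain $F_y$ and have empty intersection. If an open set $U$ meets $\Gamma_{(y_m,\dots,y_c)}$, then $U\cap U_{y_m}$ meets the closure of $\Gamma_{(y_{m+1},\dots,y_c)}$. Being open, it meets $\Gamma_{(y_{m+1},\dots,y_c)}$ itself. If $\Gamma_{(y_1,\dots,y_c)}$ were nonempty, we could start from $U=\Delta(\mathcal S)$ and repeat this $c$ times. That would give $\bigcap_yU_y\ne\emptyset$.

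(b) $\Rightarrow$ (c). We prove the following by induction on $|T|$: if a block $N$ is disjoint from $\Gamma_\sigma$ for all orderings $\sigma$ of $T$, then $(N,T)$ splits. For $T=\emptyset$ the hypothesis is never met.

Let $y\in T$. By the hypothesis, $F_y\cap N$ lies in the relatively open set $U=C\setminus\bigcup_\sigma\overline{\Gamma_\sigma}$, where $\sigma$ runs over the orderings of $T\setminus\{y\}$. By Lemma A.1(1), it is covered by countably many blocks $A$, each with some $A^t\subseteq U$. Each pair $(A^t,T\setminus\{y\})$ splits by induction. So $F_y\cap N$ is $(T\setminus\{y\})$-small, and Lemma A.3 completes the induction.

Taking $(N,T)=(C,\mathcal Y)$ gives convex separation, and Theorem 3.1(a) gives (c).

(c) $\Rightarrow$ (a) under either additional hypothesis. We first check that $\{q\}^t=(1-t)q+tC$ is a neighborhood of $q$ in $C$, for every $q\in\bigcup_yF_y$ and $t\in(0,1]$. This is clear when $q$ is in the relative interior of $C$.

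If $C$ is a polytope, write $C=\{u:\ell_i(u)\ge0\text{ for all }i\}$ with finitely many affine functions $\ell_i$. Then
$$\{q\}^t=\{u:\ell_i(u)\ge(1-t)\ell_i(q)\text{ for all }i\}.$$
The constraints with $\ell_i(q)=0$ hold on all of $C$, and the others hold near $q$. This proves the claim.

By Theorem 2.3, there are cushions $H_y$ with empty intersection. For $q\in F_y$, the cushion $H_y$ contains some $\{q\}^t$, and so it contains a neighborhood of $q$ in $C$. The sets $G_y=\overline{C\setminus H_y}$ therefore satisfy the hypotheses of Lemma A.6. $\square$

**Proof of Corollary 2.6.** The first claim is Lemma A.6 with $G_y=\overline{\Omega\setminus F_y}$. For a jointly reconstructible family,
$$\Omega\setminus F_y=\{MQ:M\in\mathcal M,\ y\in\arg\max Q\}.$$
These sets cover $\Omega$, and they are compact when $\mathcal M$ is.

A matrix with independent columns is injective, so it forms a compact, jointly reconstructible family. For dependent columns we use the argument of Errandonea et al. A nonzero kernel vector has coordinate sum zero. Its normalized positive and negative parts $Q,Q'$ have disjoint supports and satisfy $MQ=MQ'$. Hence $MQ\in\bigcap_yF_y$, which excludes convex separation. $\square$

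### A.5 Proof of Theorem 3.2

(a) Fix an atomless measure $\mu$ and identify $(\mathcal X,\mu)$ with $[0,1]$ as before. Use the space $\mathcal F$ of Appendix A.3 with $C$ replaced by the triangle with vertices $e_{\{1\}},e_{\{2\}},e_{\{1,2\}}$. Lemma A.5 holds unchanged. Put $I_n(f)=\int p^f_{n,1}\,d\mu$.

*The sequence $I_n(f)$ fails to converge for some $f$.* Otherwise its limit $I$ is a pointwise limit of continuous functions on a compact metric space, so its continuity points are dense. There is then a nonempty open set
$$O\subseteq\Big\{f:\int f_{\{1,2\}}\,d\mu>1/2\Big\}$$
on which $I$ varies by less than $1/2$. By approximation with simple maps and Lemma A.5(3), some $f\in O$ takes only the three vertex values. In particular, $\mu(f=e_{\{1,2\}})>1/2$.

For small $t\in(0,1/2)$, both maps $f^i=(1-t)f+te_{\{i\}}$, $i=1,2$, lie in $O$. Under $f^i$ the most frequent label is unique everywhere. It is $j$ where $f=e_{\{j\}}$, and it is $i$ where $f=e_{\{1,2\}}$. Taking it as the true label gives a label-aligned distribution. Consistency therefore yields
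$$I(f^1)-I(f^2)=\mu(f=e_{\{1,2\}})>1/2,$$
which is a contradiction.

*Improving the algorithm.* Fix $f$ for which $I_n(f)$ does not converge. Along a subsequence, each $p^f_{n,y}$ converges weakly to some $\bar p_y\ge0$, and $\sum_y\bar p_y=1$. Choose a Borel classifier $h_0$ with $\bar p_{h_0(x)}(x)>0$ almost everywhere.

Let $P_0$ have marginal $\mu$, conditional bag distribution $f$ and true label $h_0(x)$. The given algorithm is not weakly consistent for $P_0$, since otherwise $I_n(f)\to\mu(h_0=1)$.

Now let $P$ be any distribution that has the same law of $(x,s)$ as $P_0$ and for which the algorithm is Bayes consistent. By (2), $\int\rho_y\bar p_y\,d\mu=0$ for every $y$. Hence $h_0$ is a Bayes rule for $P$.

The new algorithm returns $h_0$ if
$$\max_{s'\in\mathcal S}\ \sup_{v\in[0,1]}\big|P_n(x\le v,\,s=s')-P_0(x\le v,\,s=s')\big|\le n^{-1/4},$$
and it runs the given algorithm otherwise. We apply the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma. If the law of $(x,s)$ is that of $P_0$, then almost surely the condition holds for all large $n$. Under any other law, almost surely it fails for all large $n$. So the new algorithm is Bayes consistent wherever the given one is, and also for $P_0$.

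(b) The assumption $\mathcal K_{\rm LA}^+$ is score-aligned with $g_y(q)=q(\mathcal S_y)$, so it is learnable.

Let $\mathcal K\supseteq\mathcal K_{\rm LA}$ be learnable. Every $q\in\Delta(\mathcal S)$ is the bag marginal of a label-aligned law, namely its product with the uniform law on its most frequent labels. So $C=\Delta(\mathcal S)$, and Theorem 2.5 provides a continuous aligned score $g$ for $\mathcal K$.

Take $\pi\in\mathcal K$, and let $y$ be a most frequent label of $q=q(\pi)$. For $t\in(0,1]$, it is the only most frequent label of $q_t=(1-t)q+te_{\{y\}}$. Since $\mathcal K\supseteq\mathcal K_{\rm LA}$, this forces $\arg\max g(q_t)=\{y\}$. Letting $t\to0$ gives $y\in\arg\max g(q)\subseteq Y^*(\pi)$. Hence $\pi\in\mathcal K^+_{\rm LA}$. $\square$
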